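# A Short Proof of Guaranteed Trajectory Tracking under Learned Dynamics, with Two Constants Corrected

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Zhao, Guo, Cheng, Gahlawat, Kang and Hovakimyan on exponential tracking under matched uncertainty and state and input constraints. Two examples show that the theorem is false as printed: a control gain and a robustness margin can each be too small. We correct both constants and give a short, self-contained proof of the original conclusions, with the same rate and overshoot. The proof assumes continuously differentiable nominal and learned dynamics and a smooth strong control contraction metric. It applies along every closed-loop trajectory. A conservation law along geodesics bounds the feedback directly, and a bound on the filter state closes the argument. The printed theorem follows whenever the two estimates behind its constants are valid.

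**Index Terms:** Robust control; control contraction metrics; disturbance estimation; Killing fields

## I. Introduction

A trajectory planned with a learned model must be followed by a system that the model describes imperfectly. Zhao et al. [1] address this problem by combining a control contraction metric (CCM), a sampled disturbance estimator, a low-pass filter and a quadratic program (QP). Their Theorem 1 asserts that the tracking error decays exponentially and that the constraints are respected, provided the plan leaves enough room. This paper proves a corrected form of that theorem from elementary facts about geodesics.

### A. Related Work

*Contraction-based control.* Manchester and Slotine [2] introduced CCMs and used the Riemann energy as a control Lyapunov function. They show that the energy can be decreased by integrating a differential feedback along a path. Singh et al. [3] studied the size of the minimum-norm feedback. Lopez and Slotine [4, Lemma 1] observed that matched uncertainty preserves a strong CCM, and we reuse this observation.

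*Disturbance estimation.* The estimator and filter come from $L_1$ adaptive control [5]. Zhao, Guo and Hovakimyan [6] combined the estimator with a robust energy condition. Their paper and [1] are the closest earlier work. The estimator calculation and the first-exit-time argument below are adapted from them.

*Recent alternatives.* Harapanahalli, Coogan and Davydov [7] use the Killing condition to obtain an explicit tracking law from a contracting policy, without input constraints. De Jong and Lazar [8] treat constraints in discrete time by integrating a feedback along arbitrary curves. Both concern other controllers. We know of no other proof for the controller of [1].

*Statement of Contributions:* The proof in [1] uses seven lemmas, four of them quoted or stated without proof. Ours uses three short lemmas, all proved here. The savings come from two observations.

1. The QP's coefficient vector is constant along the geodesic. This is the classical Clairaut–Noether law for Killing fields [9, Ch. 9]. It gives feasibility and the input bound in a single inequality, with no differential feedback to construct or integrate.
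2. A strict bound on the filter state controls both the estimation error and the input. The proof therefore needs neither continuity of the input, nor the slack $\varepsilon$ of [1], nor the hypothesis that makes the plan feasible for the true system.

We do not prove the printed statement in general, because Section IV disproves it. Section III-E shows that only the two invalid estimates are lost.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb B(y,R)$ for a closed ball, and $\langle A\rangle=A+A^\top$. For a metric $M$ and a vector field $v$, set

$$|\xi|_x=\sqrt{\xi^\top M(x)\xi},\qquad \mathcal L_vM=\sum_j v_j\frac{\partial M}{\partial x_j}+\Big\langle M\frac{\partial v}{\partial x}\Big\rangle .$$

## II. Preliminaries and Problem Setting

### A. True and Learned Dynamics

The plant is

$$\dot x=f(x)+B(x)\big(u+d(x)\big),\tag{1}$$

where $d$ is unknown. The state set $\mathcal X\subset\mathbb R^n$ is compact, and the input set $\mathcal U\subset\mathbb R^m$ is a compact box. The matrix $B=[b_1,\dots,b_m]$ has full column rank on $\mathcal X$.

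Given a learned model $\hat d$, put $\tilde d=d-\hat d$ and $\hat f=f+B\hat d$. A *plan* is a continuous pair $(x^\star,u^\star)$ on $[0,\infty)$ satisfying

$$\dot x^\star=F_l(x^\star,u^\star),\qquad F_l(x,u)=\hat f(x)+B(x)u.\tag{2}$$

The hypotheses of [1] involve the Jacobians of $f$, $B$ and $\hat f$. Accordingly, we take $f$, $B$ and $\hat d$ to be $C^1$ near $\mathcal X$. Remark 1 covers Lipschitz $\hat d$.

**Assumption 1.** On $\mathcal X$, the maps $B$ and $d$ have Lipschitz constants $L_B,L_d>0$, and $\|d\|\le b_d$ with $b_d>0$.

**Assumption 2.** On $\mathcal X$, $\|\tilde d\|\le\bar\delta$.

### B. CCMs and Geodesics

**Assumption 3.** There are a smooth symmetric matrix function $M$ and constants $\alpha_1,\alpha_2,\lambda>0$ such that, on $\mathcal X$,

$$\alpha_1I\le M\le\alpha_2I,\tag{3a}$$

$$B^\top M\xi=0\ \Longrightarrow\ \xi^\top(\mathcal L_fM+2\lambda M)\xi\le0,\tag{3b}$$

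$$\mathcal L_{b_i}M=0,\qquad i=1,\dots,m.\tag{3c}$$

We write $\hat G=\mathcal L_{\hat f}M+2\lambda M$.

Let $\operatorname{dist}(y,y')$ be the infimum of the $M$-lengths of Lipschitz paths in $\mathcal X$ from $y$ to $y'$, or $\infty$ if there is no such path. By (3a),

$$\sqrt{\alpha_1}\,\|y-y'\|\le\operatorname{dist}(y,y')\le\sqrt{\alpha_2}\,\|y-y'\|,\tag{4}$$

where the upper bound requires the segment from $y$ to $y'$ to lie in $\mathcal X$. Set $r(t)=\operatorname{dist}(x^\star(t),x(t))$ and $r_0=r(0)$. The Riemann energy is $r^2$.

We use the following textbook facts [10], [11]. If $r$ is finite, it is attained by a path $\gamma:[0,1]\to\mathcal X$ from $x^\star$ to $x$ with constant speed $|\gamma_s|_\gamma=r$, called a *minimizing geodesic*. If $\gamma$ lies in $\operatorname{int}\mathcal X$, it is smooth, and $p=M(\gamma)\gamma_s$ satisfies the Euler–Lagrange equation

$$\frac{dp_j}{ds}=\frac12\,\gamma_s^\top\frac{\partial M}{\partial x_j}\gamma_s.\tag{5}$$

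For such a $\gamma$, at any time $t$ where $x$, $x^\star$ and $r^2$ are differentiable,

$$\frac12\frac{d}{dt}r^2=p(1)^\top\dot x-p(0)^\top\dot x^\star.\tag{6}$$

This first variation formula does not require $\gamma$ to be unique. For $t'$ near $t$, the path

$$\gamma(s)+(1-s)\big[x^\star(t')-x^\star(t)\big]+s\big[x(t')-x(t)\big]$$

has energy at least $r(t')^2$, with equality at $t'=t$. The two derivatives at $t$ therefore agree, and integration by parts with (5) gives (6).

### C. Uncertainty Estimation and the Control Law

Fix $a,T>0$ and let $\tilde x=\hat x-x$. The estimator of [1] is

$$
\begin{aligned}
\dot{\hat x}&=f(x)+B(x)u+\hat\sigma-a\tilde x,\qquad \hat x(0)=x(0),\\
\hat\sigma(t)&=-\frac{a}{e^{aT}-1}\,\tilde x(iT)\quad\text{for }t\in[iT,(i+1)T),\\
\check d^0&=B^\dagger(x)\hat\sigma .
\end{aligned}\tag{7}
$$

Let $K$ be the diagonal matrix of positive filter bandwidths, with smallest entry $\underline k_f$ and largest entry $\bar k_f$. The filter is $\mathcal C(s)=(sI+K)^{-1}K$. The filtered estimate is $\hat d(x)+z$, where

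$$\dot z=K\big(\check d^0-\hat d(x)-z\big),\qquad z(0)=0.\tag{8}$$

Put $\bar B=\max_{\mathcal X}\|B\|$ and $\bar v=\max_{\mathcal X\times\mathcal U}\|f+Bu\|+b_d\bar B$. We keep the following constants of [1]:

$$
\begin{aligned}
\delta_0&=\sqrt n\,\Big[2T\bar v\,(L_d\bar B+L_Bb_d)+(1-e^{-aT})b_d\bar B\Big]\max_{\mathcal X}\|B^\dagger\|,\\
\psi(t)&=\frac{\bar k_f}{\underline k_f}\Big[b_d\big(1-e^{-\underline k_fT}\big)+\delta_0\,\mathbf 1_{\{t\ge T\}}\Big].
\end{aligned}\tag{9}
$$

The function $\psi$ is positive and nondecreasing, and it tends to zero uniformly as $T\to0$.

Given a *margin* $\mu(t)\ge0$ and any minimizing geodesic, the control law is

$$u=u^\star+k^*,\qquad k^*=\operatorname{argmin}\big\{\|k\|^2:\ \phi_0+\phi_1^\top k\le0\big\},\tag{10}$$

where

$$
\begin{aligned}
\phi_1&=B(x)^\top p(1),\\
\phi_0&=p(1)^\top F_l(x,u^\star)-p(0)^\top F_l(x^\star,u^\star)+\lambda r^2+\phi_1^\top z+\|\phi_1\|\mu .
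\end{aligned}\tag{11}
$$

A *closed-loop trajectory* is a locally absolutely continuous solution of (1), (7) and (8) on an interval $[0,t_f)$, $t_f\le\infty$, whose input obeys (10) whenever (10) is defined. Like [1], we estimate such trajectories and do not prove their existence.

### D. Problem Setting

Let $\rho(t)=\sqrt{\alpha_2/\alpha_1}\,\|x(0)-x^\star(0)\|e^{-\lambda t}$. The goal is to show that, at all times,

$$x(t)\in\mathcal X,\qquad u(t)\in\mathcal U,\qquad\|x(t)-x^\star(t)\|\le\rho(t).\tag{12}$$

With $M=LL^\top$, the constants printed in [1] are

$$\bar\delta_{\rm de}=\psi+\sqrt m\,\bar\delta,\qquad \kappa_0=\frac12\sup_{\mathcal X}\frac{\lambda_{\max}(L^\top\hat GL)}{\underline\sigma_{>0}(B^\top L^{-1})},\tag{13}$$

where $\underline\sigma_{>0}$ is the smallest nonzero singular value. Theorem 1 of [1] claims (12) for the margin $\mu=\bar\delta_{\rm de}$. It assumes Assumptions 1–3 and, for some $\varepsilon>0$ and all $t\ge0$:

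- **(P1)** $\mathbb B\big(u^\star+\hat d(x^\star),\,b_d\big)\subset\mathcal U$;
- **(P2)** $\mathbb B\big(u^\star,\,\kappa_0(r_0e^{-\lambda t}+\varepsilon)+\bar\delta+2\bar\delta_{\rm de}\big)\subset\mathcal U$;
- **(P3)** $\mathbb B\big(0,\,\|x^\star\|+\rho\big)\subset\operatorname{int}\mathcal X$.

## III. A Direct Proof of the Tracking Guarantee

### A. Admissible Constants

Call $\kappa\ge0$ *admissible* if

$$\xi^\top\hat G\xi\le2\kappa\,\|B^\top M\xi\|\,|\xi|_x\qquad\text{for all }x\in\operatorname{int}\mathcal X,\ \xi\in\mathbb R^n.\tag{14}$$

Call $c$ *admissible* if, for all $t\ge0$ and all bounded measurable $w$,

$$\Big\|\int_0^tKe^{-K(t-s)}w(s)\,ds\Big\|\le c\,\sup_{0\le s<t}\|w(s)\|.\tag{15}$$

These definitions add no hypothesis, since admissible constants always exist.

**Lemma 1.** *Under Assumption 3, the following constants, and all larger ones, are admissible:*

$$\kappa=\max_{\mathcal X}\big\|(B^\top MB)^{-1}B^\top\hat GM^{-1/2}\big\|,\qquad c=\min\{\sqrt m,\ \bar k_f/\underline k_f\}.\tag{16}$$

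*Proof.* Write $\xi=\eta+Bq$ with $q=(B^\top MB)^{-1}B^\top M\xi$. Then $B^\top M\eta=0$ and $|\eta|_x\le|\xi|_x$. The product rule and (3c) give

$$\hat G=\mathcal L_fM+2\lambda M+\langle MB\,\partial\hat d/\partial x\rangle,$$

so $\eta^\top\hat G\eta\le0$ by (3b). Hence

$$\xi^\top\hat G\xi\le\xi^\top\hat G\xi-\eta^\top\hat G\eta=q^\top B^\top\hat G(\xi+\eta)\le2\kappa\|B^\top M\xi\|\,|\xi|_x .$$

Each component of the integral in (15) has absolute value at most $\sup\|w\|$, which gives $c=\sqrt m$. The bound $\|Ke^{-Ks}\|\le\bar k_fe^{-\underline k_fs}$ gives $c=\bar k_f/\underline k_f$. ∎

From now on, fix admissible $\kappa$ and $c$, and set $\zeta(t)=\psi(t)+c\bar\delta$.

### B. Bound on the Filter State

**Lemma 2.** *Under Assumptions 1 and 2, if $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ on $[0,\tau)$, then $\|z(\tau)\|<\zeta(\tau)$.*

*Proof.* Put $\sigma(t)=B(x(t))d(x(t))$, so that $\dot{\tilde x}=-a\tilde x+\hat\sigma-\sigma$. Integrate over $[(i-1)T,iT]$. By (7), the contributions of $\tilde x((i-1)T)$ and $\hat\sigma$ cancel, leaving

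$$\hat\sigma(iT)=e^{-aT}\int_{(i-1)T}^{iT}\frac{ae^{-a(iT-s)}}{1-e^{-aT}}\,\sigma(s)\,ds,\qquad i\ge1.\tag{17}$$

Thus, for $t\ge T$, $\hat\sigma(t)$ is $e^{-aT}$ times an average of values of $\sigma$ on $[t-2T,t]\cap[0,t]$.

On $[0,\tau)$ we have $\|\dot x\|\le\bar v$. So $\sigma$ has Lipschitz constant $\bar v(L_d\bar B+L_Bb_d)$, and $\|\sigma\|\le b_d\bar B$. Since $\check d^0-d=B^\dagger(\hat\sigma-\sigma)$, it follows that $\|\check d^0-d\|\le\delta_0$ for $T\le t<\tau$. For $t<T$ we have $\hat\sigma=0$, and the error is at most $b_d$.

The filter input in (8) is $(\check d^0-d)+\tilde d$. Therefore

$$\|z(\tau)\|\le\int_0^\tau\bar k_fe^{-\underline k_f(\tau-s)}\big(b_d\mathbf 1_{\{s<T\}}+\delta_0\mathbf 1_{\{s\ge T\}}\big)\,ds+c\bar\delta<\psi(\tau)+c\bar\delta .$$

Strictness comes from the $b_d$ term if $\tau<T$, and from the $\delta_0$ term otherwise. ∎

### C. Robust Riemann Energy Condition via a Conservation Law

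**Lemma 3.** *Under Assumption 3, if the minimizing geodesic $\gamma$ lies in $\operatorname{int}\mathcal X$, then the QP in (10) is feasible and $\|k^*\|\le\kappa r+\|z\|+\mu$.*

*Proof.* For any $C^1$ vector field $v$, equation (5) and the product rule give

$$\frac{d}{ds}\big(p^\top v(\gamma)\big)=\frac12\,\gamma_s^\top(\mathcal L_vM)\gamma_s.\tag{18}$$

First take $v=b_i$. By (3c), $B(\gamma)^\top M(\gamma)\gamma_s$ is constant in $s$, so it equals $\phi_1$ along the whole geodesic.

Next take $v=F_l(\cdot,u^\star)$, for which $\mathcal L_vM=\hat G-2\lambda M$ by (3c). Integrating (18) and applying (14) gives

$$p(1)^\top F_l(x,u^\star)-p(0)^\top F_l(x^\star,u^\star)+\lambda r^2=\frac12\int_0^1\gamma_s^\top\hat G\gamma_s\,ds\le\kappa r\|\phi_1\|.\tag{19}$$

Thus $\phi_0\le R\|\phi_1\|$ with $R=\kappa r+\|z\|+\mu$. If $\phi_1=0$, then $k=0$ is feasible. Otherwise $k=-R\phi_1/\|\phi_1\|$ is feasible. ∎

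### D. Guaranteed Trajectory Tracking

**Theorem 1.** *In the setting of Section II, let Assumptions 1–3 hold. Let $\kappa$ and $c$ be admissible, for instance as in (16). Put $\zeta=\psi+c\bar\delta$ and use the margin $\mu=\zeta+\bar\delta$. Suppose that the plan satisfies, for all $t\ge0$,*

$$\mathbb B\big(x^\star(t),\,\rho(t)\big)\subset\operatorname{int}\mathcal X,\tag{20}$$

$$\mathbb B\big(u^\star(t),\ \kappa r_0e^{-\lambda t}+\bar\delta+2\zeta(t)\big)\subset\mathcal U.\tag{21}$$

*Then, along every closed-loop trajectory and for all $t\in[0,t_f)$, the control law (10) is defined and (12) holds.*

*Proof.* Let $h(t)$ be the Euclidean distance from $x^\star(t)$ to the complement of $\operatorname{int}\mathcal X$. It is continuous, and $h>\rho$ by (20). By (4) and the triangle inequality, $r$ is finite and absolutely continuous near any time at which $\|x-x^\star\|<h$.

Call $t$ *good* if

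$$r(t)<\sqrt{\alpha_1}\,h(t)\qquad\text{and}\qquad\|z(t)\|<\zeta(t).$$

Time $0$ is good, because $r_0\le\sqrt{\alpha_1}\rho(0)$ and $z(0)=0$. Every good time is followed by an interval of good times, since $r$, $h$ and $z$ are continuous there and $\zeta$ is nondecreasing. So either there is a first time $\tau>0$ that is not good, or all times are good, in which case we set $\tau=t_f$.

*The conclusions hold on $[0,\tau)$.* At a good time, every point $y$ of a minimizing geodesic satisfies $\|y-x^\star\|\le r/\sqrt{\alpha_1}<h$. The geodesic thus lies in $\operatorname{int}\mathcal X$. By Lemma 3, the control law is defined and

$$\|k^*\|\le\kappa r+\bar\delta+2\zeta.\tag{22}$$

We also have $\|\tilde d(x)-z\|\le\bar\delta+\zeta=\mu$. Substitute $\dot x=F_l(x,u^\star)+B(k^*+\tilde d)$ into (6) and use (11). For almost every $t<\tau$,

$$\frac12\frac{d}{dt}r^2+\lambda r^2=\big(\phi_0+\phi_1^\top k^*\big)+\big(\phi_1^\top(\tilde d-z)-\|\phi_1\|\mu\big)\le0.$$

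Consequently

$$r(t)\le r_0e^{-\lambda t}\le\sqrt{\alpha_1}\,\rho(t),\qquad 0\le t<\tau.\tag{23}$$

Together with (4) and (20)–(22), this proves (12) on $[0,\tau)$.

*Every time is good.* Suppose $\tau<t_f$. By continuity, $\|x(\tau)-x^\star(\tau)\|\le\rho(\tau)<h(\tau)$. Hence $r$ is continuous at $\tau$, and (23) gives $r(\tau)<\sqrt{\alpha_1}h(\tau)$. Lemma 2 gives $\|z(\tau)\|<\zeta(\tau)$. So $\tau$ is good, a contradiction. ∎

*Remark 1.* Suppose that $\hat d$ is only $\hat L$-Lipschitz on $\mathcal X$, as for a ReLU network. By the conservation law, its contribution to the left side of (19) is

$$\phi_1^\top\big(\hat d(x)-\hat d(x^\star)\big)\le\hat L\,r\,\|\phi_1\|/\sqrt{\alpha_1}.$$

Lemma 3 and Theorem 1 therefore hold with $\kappa=\kappa_{\rm nom}+\hat L/\sqrt{\alpha_1}$, where $\kappa_{\rm nom}$ is admissible for $\hat d=0$.

*Remark 2.* The feedback can be discontinuous at $x=x^\star$, where sliding may occur. When $\phi_1=0$, the constraint in (10) does not involve $k$. The proof is therefore unchanged if, at such times, $k^*$ is replaced by any vector obeying the bound of Lemma 3.

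*Remark 3.* Confining paths to $\mathcal X$ does not affect the controller. A path from $x^\star(t)$ that leaves $\operatorname{int}\mathcal X$ has length at least $\sqrt{\alpha_1}h(t)$, so it cannot be minimizing at a good time.

### E. Discussions

Take $c=\sqrt m$, so that $\zeta=\bar\delta_{\rm de}$. Condition (P3) implies (20), and (P2) with $\kappa$ in place of $\kappa_0$ implies (21). Theorem 1 thus gives the theorem of [1] after two changes:

- the gain $\kappa_0$ in (P2) is replaced by an admissible $\kappa$;
- the margin in the QP is raised from $\bar\delta_{\rm de}$ to $\bar\delta_{\rm de}+\bar\delta$.

The larger margin needs no extra input authority, since the term $\bar\delta+2\bar\delta_{\rm de}$ in (P2) is unchanged. Neither (P1) nor $\varepsilon$ is used.

The printed constants come from two estimates, invoked in the proofs of Lemmas 7 and 6 of [1], respectively.

- **(E1)** With $z=0$ and $\mu=0$, the QP has a feasible point of norm at most $\kappa_0r$, for all $x^\star,x\in\mathcal X$.
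- **(E2)** The system $I-\mathcal C(s)$ maps signals bounded in norm by $1$ to signals bounded in norm by $\sqrt m$.

Our notion of admissibility asks for no more than these estimates.

**Corollary 1.** *In the setting of Section II, if (E1) and (E2) hold, then Theorem 1 of [1] holds as printed along every closed-loop trajectory.*

*Proof.* Fix $y\in\operatorname{int}\mathcal X$ and $\xi\ne0$. For small $\theta>0$, the geodesic with $\gamma(0)=y$ and $\gamma_s(0)=\theta\xi$ lies in $\operatorname{int}\mathcal X$ and is the unique minimizer between its endpoints. It has $r=\theta|\xi|_y$ and $\phi_1=\theta B(y)^\top M(y)\xi$. By (E1) and the equality in (19), we get $\kappa_0\ge0$ and

$$\frac12\int_0^1\gamma_s^\top\hat G\gamma_s\,ds\le\kappa_0r\|\phi_1\|.$$

Dividing by $\theta^2$ and letting $\theta\to0$ shows that $\kappa_0$ is admissible.

Now let $\|w\|\le1$, and let $y_f$ be the filter output at time $t$. Redefine $w(t)$ as a unit vector opposite to $y_f$. This leaves $y_f$ unchanged, so (E2) gives $1+\|y_f\|\le\sqrt m$. Hence $c=\sqrt m-1$ is admissible.

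With these two constants, $\mu=\bar\delta_{\rm de}$, and (P2)–(P3) imply (20)–(21). Theorem 1 applies. ∎

In [1], (E2) is deduced from the value $1$ for the $L_1$ norm of $I-\mathcal C(s)$. Each channel has impulse response $\delta(t)-k_fe^{-k_ft}$, so this norm is $2$. With that value, the derivation in [1] gives the margin $\psi+2\sqrt m\,\bar\delta$, which is the case $c=2\sqrt m-1$ of Theorem 1.

Estimate (E2) fails for $m\le3$, because constant inputs force $c\ge1$. It holds for $m\ge4$ when all bandwidths are equal.

## IV. Counterexamples to the Printed Constants

Each example satisfies Assumptions 1–3 and (P1)–(P3), and each isolates one of the two constants. In both, we use the printed margin $\mu=\bar\delta_{\rm de}$ and take

$$M=L=I,\qquad \hat d=0,\qquad x^\star\equiv0,\qquad u^\star\equiv0,$$

$$m=\alpha_1=\alpha_2=\lambda=a=b_d=L_d=L_B=1 .$$

### A. The Control Gain

Consider

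$$\dot x_1=-x_1+2x_2,\qquad\dot x_2=-x_2+u,$$

with $d=0$, $\bar\delta=0$ and $K=1$. Here $\hat G=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$, so Assumption 3 holds and $\kappa_0=1$. Since $\bar\delta=0$, the printed and corrected margins coincide.

Take $x(0)=(4,3)$, $\mathcal X=\mathbb B(0,6)$, $\mathcal U=[-6,6]$ and $\varepsilon=1/2$. Choose $T$ so small that $\psi\le1/4$. Then $r_0=5$, and (P1)–(P3) hold.

However, $z\equiv0$, $\phi_1=x_2$ and $\phi_0=2x_1x_2+|x_2|\mu$. On an initial time interval we therefore have

$$u=-(2x_1+\mu)<-6,$$

which violates the input constraint. Formula (16) gives $\kappa=2$ for this system.

This example concerns the gain as stated in [1, Lemma 2], where it is attributed to [3]. We make no claim about the formulation in [3].

### B. The Robustness Margin

Consider $\dot x=u+d(x)$, where $d(x)$ is $1000-x$ clipped to $[-1,1]$. Take

$$\bar\delta=1,\qquad K=1/100,\qquad x(0)=x_0=1000\,e^{301},\qquad\mathcal X=\mathcal U=[-2x_0,2x_0].$$

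Choose $T\le0.01$ so small that $\psi\le0.1$. Here $\kappa_0=1$ is admissible, (P1)–(P3) hold with $\varepsilon=1$, and $1<\mu\le1.1$.

Identity (17) holds for any input, and it gives $|\check d^0|\le1$. Hence $|z|\le1$ and $|\dot z|\le0.02$. While $x>0$, the control is $u=-(x+z+\mu)$, so $w=x-x_0e^{-t}$ satisfies

$$\dot w=-w+d(x)-z-\mu,\qquad w(0)=0.$$

It follows that $|w|<4$. Thus the solution exists on $[0,306]$, with $x\ge1000e^{-5}-4>0$. The same bound shows that $d(x(t))=-1$ on $[0,300]$ and $d(x(t))=1$ on $[302,306]$.

By (17) and (8),

$$z(300)=-e^{-T}\big(1-e^{-(300-T)/100}\big)<-0.9 .$$

On $[302,306]$ we therefore have $z\le-0.78$ and $d-z-\mu\ge0.68$. Hence

$$w(306)\ge-4e^{-4}+0.68\,(1-e^{-4})>0 .$$

So $x(306)>x_0e^{-306}=\rho(306)$, and the exponential bound in (12) fails. The cause is that the filter still holds the old disturbance after the disturbance has changed sign.

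## V. Conclusions

After two constants are corrected, the tracking guarantee of [1] follows from a conservation law along geodesics, a bound on the filter state and one continuation argument. The rate, overshoot and constraint guarantees are unchanged, and one hypothesis is removed. The examples show that neither printed constant can be kept in general. Existence of closed-loop trajectories for this discontinuous feedback is a separate question, not addressed here or in [1].

## References

[1] P. Zhao, Z. Guo, Y. Cheng, A. Gahlawat, H. Kang and N. Hovakimyan, "Guaranteed trajectory tracking under learned dynamics with contraction metrics and disturbance estimation," arXiv:2112.08222. Statement numbers refer to the version with this title.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Automatic Control*, 62(6):3046–3053, 2017.

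[3] S. Singh, B. Landry, A. Majumdar, J.-J. E. Slotine and M. Pavone, "Robust feedback motion planning via contraction theory," *Int. J. Robotics Research*, 2023.

[4] B. T. Lopez and J.-J. E. Slotine, "Contraction metrics in adaptive nonlinear control," arXiv:1912.13138.

[5] N. Hovakimyan and C. Cao, *$L_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation*. SIAM, 2010.

[6] P. Zhao, Z. Guo and N. Hovakimyan, "Robust nonlinear tracking control with exponential convergence using contraction metrics and disturbance estimation," *Sensors*, 22(13):4743, 2022.

[7] A. Harapanahalli, S. Coogan and A. Davydov, "Learning certified neural network controllers using contraction and interval analysis," arXiv:2603.28011, 2026.

[8] T. O. de Jong and M. Lazar, "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[9] B. O'Neill, *Semi-Riemannian Geometry with Applications to Relativity*. Academic Press, 1983.

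[10] M. P. do Carmo, *Riemannian Geometry*. Birkhäuser, 1992.

[11] D. Burago, Y. Burago and S. Ivanov, *A Course in Metric Geometry*. American Mathematical Society, 2001.
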